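# Online anomaly detection across breakpoints without labels or segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online anomaly detection when breakpoints arrive at a positive rate and the segment laws are arbitrary and unknown. The hidden regime is left with probability at most $\rho$ at each step. The anomalies are assumed only to be recognizable in an infinitely long segment. For every $\rho<1/2$, a detector that uses no labels and locates no breakpoint keeps its false alarms below a fraction $\alpha$ of its alarms, up to $o(T)$, without stationarity. On ergodic streams it attains the power of the Bayes detector that knows the law of the stream. This is impossible at $\rho=1/2$. When finitely many points of the true segment suffice to label a point, the number of false alarms of any detector can be estimated within $T^{1/(2-2\rho)}$, up to logarithms. This exponent is minimax optimal.

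**Keywords:** Anomaly detection, Time series, Breakpoints, FDR, Calibration, Minimax rate.

## 1. Introduction

Whether an observation is anomalous depends on the regime that produced it. In a monitored system the regime keeps changing, nobody announces the changes, and labels are rarely available. The operator nevertheless needs to know that most alarms are true, which is the purpose of false discovery rate (FDR) control.

The usual guarantees start from valid $p$-values or from a clean sample of a fixed reference law [2, 3, 4]. Krönert, Hattab and Celisse [1] allow the reference law to change. They segment the series, compare each point with its segment, and revise recent decisions. Their theorem on the false discovery proportion (FDP) assumes exact breakpoints after a fixed delay, exact scores after finitely many points, and a calibration set built from the true labels. They point out that these conditions are idealized. In their experiments the FDR exceeds its target, mainly because the labels are missing.

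A better breakpoint detector cannot close this gap. When breakpoints have a positive rate, segments do not grow with the length $T$ of the series. Unless neighboring laws are nearly singular, a positive fraction of the points is assigned to the wrong segment. Moreover, a regime may never return, so its law cannot be estimated.

Existing results address other situations. Multiple testing with an unknown null has been studied for one large sample [5]. Methods that separate breakpoints from outliers [6, 7] need changes that are large enough or last long enough to be detected. Bayesian change-point methods [8, 9] handle a positive rate of breakpoints, but they need a model for the segments. FDR control with optimal power is known for hidden Markov models with two states [10, 11]. Nonparametric inference in such models relies on a finite state space [12, 13], on additive noise [14], or on injectivity conditions [15].

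This paper shows that neither the breakpoints nor the segment laws have to be estimated. What a detector lacks is a fresh sample from the regime of $X_t$. The points $X_{t+1},X_{t+2},\dots$ are imperfect substitutes, and their effect on a statistic can be extrapolated to lag zero. This measures the errors of a detector without labels, and the detector can then learn from these measurements.

**The main contributions are the following.**

- An online detector controls its false discoveries with no labels, no stationarity and no condition on the size of the jumps (Theorem 1).
- On ergodic streams it has asymptotically optimal power (Theorem 2). The probability of an anomaly can be learned across breakpoints if and only if it can be learned within a single infinite segment (Corollary 1).
- For labels defined by finitely many points of the true segment, false alarms can be counted, and confidence scores calibrated, with error $T^{1/(2-2\rho)}$ up to logarithms (Theorem 3). This exponent is optimal for every $\rho\in(0,1/2)$ (Theorem 4).
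- The threshold $\rho=1/2$, a mean segment length of two, is sharp (Proposition 1).

Several tools are borrowed. Extrapolation in the lag has been used to estimate a noise variance [16, 17] and resembles SIMEX [18]. Complex analysis is used as in population recovery [19, 20]. Several lags are combined by Smolyak's construction [21]. The scores come from defensive forecasting [22, 23], run here on outcomes that are never observed. The alarm budget follows the idea of [24], and the lower bound uses moment matching [25].

Section 2 describes the model and the detector. Section 3 states the results and discusses their hypotheses. The proofs are in Appendix A.

## 2. Anomaly detection based on lag extrapolation

### 2.1. Modeling of the problem

All spaces are standard Borel. The regime is a hidden homogeneous Markov chain $(Z_t)_{t\ge1}$ with kernel $K$ and arbitrary initial law. Given the chain, the pairs $(X_t,A_t)\in\mathcal X\times\{0,1\}$ are independent, and the law of each depends only on $Z_t$. The point $X_t$ is an anomaly if $A_t=1$, and $N_t=1-A_t$ indicates a normal point. In state $z$, the law of $X_t$ is denoted by $P_z$, and
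$$\ell(z,x)=\mathbb P(A_t=0\mid Z_t=z,\ X_t=x).$$
Only the $X_t$ are observed. The objects $K$, $P_z$ and $\ell$ are unknown. The vector $(X_a,\dots,X_b)$ is written $X_a^b$.

**Definition 1 (Sticky stream).** For $\rho\in(0,1)$, the stream is $\rho$-sticky if $K(z,\{z\})\ge1-\rho$ for every $z$.

The Markov property places no restriction on the succession of segment laws. Fix any sequence of reference laws and anomaly laws, and put a breakpoint after each instant independently with probability $\rho$. This is the model of [1] with discrete-time Poisson breakpoints. It is $\rho$-sticky, with $Z_t$ equal to the index of the segment.

The segment laws may also form a stationary ergodic sequence independent of the breakpoints. Taking for $Z_t$ the list of current and future laws then gives a stationary ergodic chain. Finally, the exit rate may depend on the state, and several states may share a law. Segment lengths can therefore be mixtures or sums of geometric variables.

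A *detector of delay* $h\ge0$ computes a status $d_t\in\{0,1\}$ from $X_1^{t+h}$ and independent randomness. The delay plays the role of the active set in [1]. The numbers of alarms and of false alarms are
$$R_T=\sum_{t\le T}d_t,\qquad V_T=\sum_{t\le T}d_tN_t.$$
The error rates are
$$FDP_T=\frac{V_T}{R_T\vee1},\qquad FDR_T=\mathbb E[FDP_T],\qquad FNR_T=\mathbb E\left[\frac{\sum_{t\le T}A_t(1-d_t)}{1\vee\sum_{t\le T}A_t}\right].$$

An unlabeled sample from a mixture does not reveal how the mixture splits into normal and abnormal parts. The user must therefore say how a point would be judged if a large sample from its own segment were available.

**Definition 2 (Labeling rule).** A labeling rule is a known sequence of measurable functions $H_n:\mathcal X\times\mathcal X^n\to[0,1]$. Its mean and its error in state $z$ are
$$\bar H_n(z,x)=\int H_n(x;y)\,P_z^{\otimes n}(dy),\qquad b_n(z)=\int|\bar H_n(z,x)-\ell(z,x)|\,P_z(dx).$$

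The sample $y$ is unlabeled and may contain anomalies. Three examples follow.

1. *Extreme scores.* Suppose that a known score $a(X)$ has a continuous law in every state, and that the anomalies form its upper tail of mass $\pi$. Let $H_n=1$ if more than $\pi n$ of the $a(y_i)$ exceed $a(x)$, and $H_n=0$ otherwise. Hoeffding's inequality gives $\sup_zb_n(z)\le\int_0^1e^{-2n(u-\pi)^2}du\le2/\sqrt n$.
2. *Mixtures.* Suppose that $\ell(z,x)$ depends continuously on parameters that can be estimated consistently from a sample of $P_z$. The plug-in rule has $b_n(z)\to0$ for every $z$. Here the anomalies may overlap with the normal data.
3. *Ideal verdicts.* Take any test that compares a point with $n$ points of its segment, such as a robust $z$-score or a nearest-neighbor test. Define $A_t$ as its verdict on $n$ fresh draws from $P_{Z_t}$. Then $b_n\equiv0$. This is an analogue of the oracle status of [1], with the true segment in place of the estimated one.

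Two settings are considered. Each comes with a tuning $(n_t,\lambda_t)$ of the detector.

**(Exact)** The stream is $\rho$-sticky for a known $\rho<1/2$, and $b_n\equiv0$ for a known $n$. The tuning is $n_t=n$ and $\lambda_t=\lceil\frac{\rho}{1-\rho}\log(t+1)\rceil$.

**(Consistent)** The stream is $\rho$-sticky for an unknown $\rho<1/2$. Either $\sup_zb_n(z)\to0$, or the chain is stationary and $b_n(z)\to0$ for every $z$. The tuning is $\lambda_t=\lceil\frac12\log(t+1)\rceil$ and $n_t=\lceil\sqrt{\lambda_t}\rceil$.

### 2.2. High level description of the method

Fix a level $\alpha\in(0,1)$ and a delay $h$. The detector has four components.

**1. Extrapolation weights.** For an integer $l\ge1$, let $r=l/(l+1)$ and define
$$G_l(u)=\exp\Big(-\frac{l\,ru}{1-ru}\Big)=1+\sum_{k\ge1}g_{l,k}u^k,\qquad q_l(u)=-\sum_{k=1}^{l^3}g_{l,k}u^k.$$
Set $q_0=0$ and $\Delta_l=q_l-q_{l-1}$. For integers $n,\lambda\ge1$, the weights $w_k$, $k=(k_1,\dots,k_n)$, are defined by
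$$\sum_kw_k\,u_1^{k_1}\cdots u_n^{k_n}=\sum_{\substack{l_1,\dots,l_n\ge1\\ l_1+\dots+l_n\le\lambda}}\ \prod_{i=1}^n\Delta_{l_i}(u_i).\tag{2.1}$$
A nonzero weight has $k_i\ge1$ for all $i$ and $k_1+\dots+k_n\le\lambda^3$.

**2. Audit.** Let $F_t=f_t(X_1^{t+h})$ be any statistic, for instance the status given by some detector. The unobserved product $N_tF_t$ is estimated by
$$\widehat N_t[f_t]=\sum_kw_k\,H_n(X_t;X_{s_1},\dots,X_{s_n})\,f_t\big(X_1^t,\,X_{s_n+1}^{s_n+h}\big),\tag{2.2}$$
where $(n,\lambda)=(n_t,\lambda_t)$ and $s_i=t+k_1+\dots+k_i$. The points $X_{s_i}$ act as a sample from the regime of $X_t$. The statistic is recomputed with the $h$ points that follow them. The estimate is known at time $t+m_t$, where $m_t=\lambda_t^3+h$.

**3. Alarm budget.** The detector outputs a confidence score $p_t$, meant as the probability that $X_t$ is normal. It also keeps a budget $W_t$. A score $p$ triggers an alarm with probability
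$$\varphi_t(p)=\min\Big\{1,\ \big(W_t+\sqrt t\,(\alpha-p)\big)_+\Big\}.$$

**4. Calibration tests.** For each $i\ge1$, fix a countable algebra $\mathcal C_i$ that generates the Borel sets of $\mathcal X^i$. Let $\chi_{1,t}=\varphi_t$. Let $\chi_{2,t},\chi_{3,t},\dots$ enumerate, in a fixed order, the following functions of $p$ and of the data:

- the monomials $p^i$, $i\ge0$;
- the indicators $\mathbb 1\{X_{t+h-i+1}^{t+h}\in C\}$, $C\in\mathcal C_i$, taken to be zero when $i>t+h$.

Put $\Phi_t(p)=(2^{-j}\chi_{j,t}(p))_{j\ge1}$. This square-summable sequence has norm at most one and is continuous in $p$.

> **Algorithm 1.** Start with $W_1=0$. For $t=1,2,\dots$, at time $t+h$:
>
> 1. Compute $U_t=\sum_{s\le t-m_t}\big(\widehat N_s[f_s]-p_s\Phi_s(p_s)\big)$, where $f_s$ is the map $X_1^{s+h}\mapsto\Phi_s(p_s)$.
> 2. Let $p_t$ be the smallest $p\in[0,1]$ with $\langle U_t,\Phi_t(p)\rangle\le0$. If there is none, let $p_t=1$.
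> 3. Set $d_t=1$ with probability $\varphi_t(p_t)$, using an independent coin.
> 4. Set $W_{t+1}=W_t+\varphi_t(p_t)(\alpha-p_t)$.

The maps $f_t$ are defined on all input sequences by induction on $t$, and they do not involve the coins. Since $m_t$ is nondecreasing, $U_t$ depends only on $X_1^t$.

### 2.3. Why lags can replace a fresh sample

Take $n=1$ and $h=0$, and let $\psi(z)=\bar H_1(z,X_t)$. Given $Z_t$ and the past, the mean of $H_1(X_t;X_{t+k})$ is $K^k\psi(Z_t)$ for $k\ge1$. The quantity of interest is the missing value at $k=0$.

Stickiness gives $\|I-K\|\le2\rho$. The combination $2H_1(X_t;X_{t+1})-H_1(X_t;X_{t+2})$ therefore has bias at most $\|(I-K)^2\|\le(2\rho)^2$. Higher orders remove the bias when $2\rho<1$, at the price of larger weights. The polynomials $q_l$ give the best trade-off, and (2.1) preserves its exponent when $n$ lags are extrapolated together.

## 3. Theoretical results

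In the setting (Exact), write
$$\gamma=\frac1{2-2\rho},\qquad e_T(\delta)=T^{\gamma}\,\log(T+1)^{2n+4}\sqrt{\log(2/\delta)},\qquad\delta\in(0,1).$$
In Theorems 1 and 3, the constant $C$ depends only on $\rho$, $n$ and $h$.

### 3.1. Control of the FDR and optimal power

**Theorem 1 (False discoveries).** *Run Algorithm 1.*

1. *Under (Exact), with probability at least $1-\delta$, $V_T\le\alpha R_T+Ce_T(\delta)$ for all $T\ge1$.*
2. *Under (Consistent), $V_T\le\alpha R_T+o(T)$ almost surely.*

*In both settings, $\limsup_TFDP_T\le\alpha$ almost surely on the event $\liminf_TR_T/T>0$.*

To discuss power, suppose that the chain is stationary and ergodic, and extend the stream to negative times. The Bayes score is
$$L_t=\mathbb P(A_t=0\mid X_s,\ s\le t+h).$$
The best rate of true discoveries at level $\alpha$ is
$$D^*=\sup\big\{\mathbb E[\phi\,(1-L_0)]:\ \mathbb E[\phi\,(L_0-\alpha)]\le0\big\},\tag{3.1}$$
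where $\phi$ ranges over the $[0,1]$-valued functions of $(X_s)_{s\le h}$.

**Theorem 2 (Bayes-optimal power).** *Assume (Exact) or (Consistent), with a stationary ergodic chain. The scores of Algorithm 1 satisfy*
$$\frac1T\sum_{t\le T}\mathbb E|p_t-L_t|\to0.\tag{3.2}$$
*Assume further that $\mathbb P(L_0<\alpha)>0$ and $\mathbb E[L_0]>\alpha$. Then $D^*>0$, and Algorithm 1 satisfies*
$$\limsup_TFDR_T\le\alpha,\qquad\lim_TFNR_T=1-\frac{D^*}{\mathbb P(A_0=1)}.$$
*Every detector of delay $h$ with $\mathbb E[V_T]\le\alpha\mathbb E[R_T]+o(T)$ has $\liminf_TFNR_T\ge1-D^*/\mathbb P(A_0=1)$, even if it knows the law of the stream.*

The two additional conditions say that the level $\alpha$ is attainable and that flagging every point does not attain it.

The next result shows that a consistent labeling rule is exactly what is needed for (3.2).

**Corollary 1 (Reduction to one segment).** *Let $\mathcal Q$ be any family of laws of $(X,A)$. The following statements are equivalent.*

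1. *Some sequence of scores $p_t(X_1^{t+h})\in[0,1]$ satisfies (3.2) on every iid stream with law in $\mathcal Q$.*
2. *Some sequence of such scores satisfies (3.2) on every stationary ergodic stream that is $\rho$-sticky for some $\rho<1/2$ and whose states all have laws in $\mathcal Q$.*

### 3.2. Uncertainty of the estimations

In [1], the history is used to estimate how often a status will be revised. The history also reveals how often a status is wrong.

**Theorem 3 (Audit and calibration).** *Let $F_t=f_t(X_1^{t+h})\in[-1,1]$ be any sequence of statistics, and let $p_t$ be the scores of Algorithm 1. Consider the two errors*
$$\Big|\sum_{t\le T}\widehat N_t[f_t]-\sum_{t\le T}N_tF_t\Big|\qquad\text{and}\qquad\sup_{j\ge1}2^{-j}\Big|\sum_{t\le T}\chi_{j,t}(p_t)(N_t-p_t)\Big|.$$
*Under (Exact), with probability at least $1-\delta$, both are at most $Ce_T(\delta)$ for all $T\ge1$. Under (Consistent), both are $o(T)$ almost surely.*

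When $F_t$ is the status given by a detector of delay $h$, the first bound is a confidence sequence for its number of false alarms. The detector may use the whole past, for example through a kernel segmentation. The second bound says that the scores are calibrated against labels that are never seen.

The exponent $\gamma$ depends neither on $n$, nor on $h$, nor on the space $\mathcal X$. It increases from $1/2$ to $1$ as $\rho$ goes from $0$ to $1/2$, and it cannot be improved.

**Theorem 4 (Minimax lower bound).** *Let $\rho\in(0,1/2)$, $\pi\in(0,1]$, $\mathcal X=\{-1,1,\star\}$ and $H_1(x;y)=1-\pi\mathbb 1\{x\ne y\}$. For every large $T$, there are two $\rho$-sticky streams, with finite irreducible chains and $b_1\equiv0$, that have the following property. Every estimator $\widetilde N$ based on $X_1^{2T}$ satisfies, on at least one of them,*
$$\mathbb P\Big(\Big|\widetilde N-\sum_{t\le T}N_t\Big|\ge\frac{T^{\gamma}}{(\log T)^{18}}\Big)\ge\frac13.$$

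The audit with $F_t=1$ is such an estimator, and so is $\sum_{t\le T}p_t$. Both bounds of Theorem 3 are therefore minimax optimal up to logarithms, in the worst case over labeling rules. This holds for every $n$ and $h$, because $H_n$ may ignore all sample points but one.

### 3.3. Discussion of the hypotheses

The condition $\rho<1/2$ cannot be relaxed.

**Proposition 1 (Failure at $\rho=1/2$).** *Let $0<\pi\le1/2$ and $\alpha<1/3$. There are two stationary ergodic $\frac12$-sticky streams that satisfy Example 1 with $a(x)=x$ and have the following properties.*

1. *On each stream, a detector that knows the law makes no error.*
2. *A detector of any delay that satisfies $\mathbb E[V_T]\le\alpha\mathbb E[R_T]+o(T)$ on both streams has $\liminf_TFNR_T\ge(1-3\alpha)/(2-4\alpha)$ on both.*

Stickiness does restrict the timing of the breakpoints. It excludes deterministic breakpoints and breakpoints triggered by the observations. As in [1], the observations must also be independent given the regimes.

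The error in Theorem 1 is additive. The theorem says little about the FDP when alarms are rarer than this error. Under (Consistent), no rate is claimed.

The constants and the powers of the logarithm have not been optimized, and they are large when $n$ is large. Algorithm 1 establishes what is statistically possible. It has not been evaluated empirically.

## 4. Conclusion

Long-run FDR control across breakpoints requires neither an exact segmentation nor a labeled calibration set. If regimes are memoryless and are left with probability at most $\rho<1/2$, a stream carries enough information to audit any detector. On ergodic streams it also carries enough information to learn the optimal detector. With an exact labeling rule, the minimax error of the audit is $T^{1/(2-2\rho)}$ up to logarithms. Two questions remain open: how to choose weights that work at moderate sample sizes, and how to handle dependence within segments.

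## Appendix A. Proofs

Throughout, $\kappa=(1-2\rho)/\rho>0$, and $C_\rho$ is a constant that depends only on $\rho$ and may change from line to line. For a signed kernel $Q$, the norm $\|Q\|$ is the supremum over $z$ of the total mass of $|Q(z,\cdot)|$. For a polynomial $q$, the norm $\|q\|_1$ is the sum of the absolute values of its coefficients. The following elementary fact is used repeatedly. For $c>0$ and complex $w\ne1$,
$$|w-(1-c)|<c\iff\operatorname{Re}\frac1{1-w}>\frac1{2c}.\tag{A.1}$$

### A.1. Three lemmas on the audit

**Lemma 1.** *For $l\ge1$, $\|\Delta_l\|_1\le2le^{l/2}$. If $K$ is $\rho$-sticky with $\rho<1/2$, then $\|\Delta_l(K)\|\le C_\rho le^{-\kappa l/2}$ and $\sum_{l\ge1}\Delta_l(K)=I$.*

*Proof.* Write $w=ru$, so that $G_l(u)=\exp\big(l-l/(1-w)\big)$. By (A.1) with $c=1$, $|G_l(u)|\le e^{l/2}$ for $|u|<1/r$. Cauchy's estimate gives $|g_{l,k}|\le e^{l/2}r^k$. Hence $\|q_l\|_1\le le^{l/2}$, which proves the first claim. It also follows that
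$$\sum_{k>l^3}|g_{l,k}|\le l\,e^{(l-l^2)/2}\le C_\rho le^{-\kappa l/2}.\tag{A.2}$$

Write $K=(1-\rho)I+\rho S$, where $S$ is a Markov kernel. Rearranging an absolutely convergent series gives $G_l(K)=\sum_jc_jS^j$. Here the $c_j$ are the Taylor coefficients of $\zeta\mapsto G_l(1-\rho+\rho\zeta)$.

Let $R=1+1/(l\rho)$ and $\rho'=\rho+(1-\rho)/(l+1)$. For $|\zeta|<R$, the point $w=r(1-\rho+\rho\zeta)$ satisfies $|w-(1-\rho')|<\rho'$. By (A.1),
$$|G_l(1-\rho+\rho\zeta)|\le\exp\Big(l-\frac l{2\rho'}\Big)\le\exp\Big(\frac1{2\rho^2}-\frac{\kappa l}2\Big).$$
Cauchy's estimate and $\sum_{j\ge0}R^{-j}=1+l\rho$ give $\|G_l(K)\|\le C_\rho le^{-\kappa l/2}$. Together with (A.2), this yields $\|I-q_l(K)\|\le C_\rho le^{-\kappa l/2}$. The remaining claims follow by taking differences. ∎

Let $\mathcal G_t=\sigma(Z_1^t,X_1^t,A_1^{t-1})$, and define
$$B_t=(2\lambda_t^2)^{n_t}e^{\lambda_t/2},\qquad\beta_t=(C_\rho\lambda_t^2)^{n_t}e^{-\kappa\lambda_t/2},\qquad\varepsilon_t=|\bar H_{n_t}(Z_t,X_t)-\ell(Z_t,X_t)|.$$
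In the next two lemmas, $f_t$ takes values in the unit ball of a separable Hilbert space, and $F_t=f_t(X_1^{t+h})$.

**Lemma 2.** *For a suitable $C_\rho$,*
$$\|\widehat N_t[f_t]\|\le B_t\qquad\text{and}\qquad\big\|\mathbb E\big[\widehat N_t[f_t]-N_tF_t\mid\mathcal G_t\big]\big\|\le\beta_t+\varepsilon_t.$$

*Proof.* Write $(n,\lambda)=(n_t,\lambda_t)$ and $|l|=l_1+\dots+l_n$. The sum (2.1) has at most $\lambda^n$ terms. By Lemma 1, each has coefficient norm at most $(2\lambda)^ne^{\lambda/2}$. Thus $\sum_k|w_k|\le B_t$, which is the first claim.

Condition on $\mathcal G_t$, so that $X_1^t$ and $z_0=Z_t$ are fixed. Let $\Psi(z)$ be the mean of $f_t(X_1^t,\cdot)$ when its last $h$ arguments are the observations that follow a visit to $z$. For signed kernels $Q_1,\dots,Q_n$, put
$$\Lambda(Q_1,\dots,Q_n)=\int H_n(X_t;y_1,\dots,y_n)\,\Psi(z_n)\prod_{i=1}^nQ_i(z_{i-1},dz_i)\,P_{z_i}(dy_i).$$
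This form is multilinear, and its norm is at most $\prod_i\|Q_i\|$.

Since all $k_i\ge1$, the times $t,s_1,\dots,s_n$ are distinct. By the Markov property, the term of index $k$ in (2.2) has conditional mean $w_k\Lambda(K^{k_1},\dots,K^{k_n})$. Hence, by (2.1),
$$\mathbb E\big[\widehat N_t[f_t]\mid\mathcal G_t\big]=\sum_{|l|\le\lambda}\Lambda\big(\Delta_{l_1}(K),\dots,\Delta_{l_n}(K)\big).$$
By Lemma 1, the same sum over all $l$ converges absolutely to $\Lambda(I,\dots,I)=\bar H_n(Z_t,X_t)\Psi(Z_t)$.

Take $\theta=\kappa/(2\lambda)$, and use $\sum_{i\ge1}ie^{-\theta i}\le\theta^{-2}$. The omitted terms have total norm at most
$$\sum_{|l|>\lambda}\prod_iC_\rho l_ie^{-\kappa l_i/2}\le e^{-(\kappa/2-\theta)\lambda}\,(C_\rho\theta^{-2})^n\le\beta_t,$$
after enlarging the constant in $\beta_t$.

Finally, given $\mathcal G_t$, the label $A_t$ is independent of the future observations. Therefore $\mathbb E[N_tF_t\mid\mathcal G_t]=\ell(Z_t,X_t)\Psi(Z_t)$, which is within $\varepsilon_t$ of $\Lambda(I,\dots,I)$. ∎

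Define
$$\mathcal E_T(\delta)=8B_Tm_T\sqrt{T\log(2Tm_T/\delta)}+\sum_{t\le T}(\beta_t+\varepsilon_t).$$

**Lemma 3.** *With probability at least $1-\delta$,*
$$\Big\|\sum_{t\le T}\big(\widehat N_t[f_t]-N_tF_t\big)\Big\|\le\mathcal E_T(\delta)\quad\text{for all }T.$$
*Under (Exact), $\mathcal E_T(\delta)\le Ce_T(\delta)$ almost surely. Under (Consistent), $\mathcal E_T(\delta)=o(T)$ almost surely.*

*Proof.* Theorem 3.5 of [26] is used in the following form. A sum of at most $T$ martingale differences in a separable Hilbert space, each of norm at most $b$, has norm at least $x$ with probability at most $2\exp(-x^2/(2Tb^2))$.

Let $\xi_t$ be $\widehat N_t[f_t]-N_tF_t$ minus its conditional mean given $\mathcal G_t$. Fix $T$. For $t\le T$, the variable $\xi_t$ is $\mathcal G_{t+m_T}$-measurable and has norm at most $4B_T$. Along each residue class modulo $m_T$, the $\xi_t$ are therefore martingale differences.

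Apply the inequality to each class with error probability $\delta/(2T^2m_T)$. A union bound over the classes and over $T$ gives, with probability at least $1-\delta$,
$$\Big\|\sum_{t\le T}\xi_t\Big\|\le8B_Tm_T\sqrt{T\log(2Tm_T/\delta)}\quad\text{for all }T.$$
Lemma 2 bounds the conditional means, and the first claim follows.

Under (Exact), $\varepsilon_t=0$ almost surely and $m_T\le C\log(T+1)^3$. The choice of $\lambda_t$ gives
$$B_T\sqrt T\le CT^\gamma\log(T+1)^{2n},\qquad\beta_t\le Ct^{\gamma-1}\log(t+1)^{2n}.$$
These bounds prove the second claim.

Under (Consistent), $B_Tm_T=T^{1/4+o(1)}$ and $\beta_t=t^{-\kappa/4+o(1)}$. Given the chain, the $\varepsilon_t$ are independent and bounded, with means $b_{n_t}(Z_t)$. It remains to show that $\sum_{t\le T}b_{n_t}(Z_t)=o(T)$. This is clear if $\sup_zb_n(z)\to0$.

In the stationary case, let $\mathcal I$ be the invariant $\sigma$-field. For every $i$, Birkhoff's theorem gives
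$$\limsup_T\frac1T\sum_{t\le T}b_{n_t}(Z_t)\le\mathbb E\Big[\sup_{n\ge i}b_n(Z_1)\ \Big|\ \mathcal I\Big].$$
The right side tends to zero almost surely as $i\to\infty$. ∎

### A.2. Proof of Theorem 3

The bounds on the first error are given by Lemma 3. The almost sure statement follows by letting $\delta\to0$.

For the second error, let $f_t$ be the maps of Algorithm 1, and put
$$g_t=(N_t-p_t)\Phi_t(p_t),\qquad\hat g_t=\widehat N_t[f_t]-p_t\Phi_t(p_t),\qquad\widehat S_t=\sum_{s\le t}\hat g_s.$$

**Step 1: the true increments point in a safe direction.** If $p_t=0$, then $\langle U_t,\Phi_t(p_t)\rangle\le0$. If no $p$ qualifies in Algorithm 1, then $p_t=1$ and this inner product is positive. In all other cases it is zero by continuity. Hence, whatever the value of $N_t$,
$$\langle U_t,g_t\rangle\le0.\tag{A.3}$$

**Step 2: a potential inequality.** Let $\Theta_0=0$, $\Theta_t=B_tm_t\sqrt t$ and $\nu_t(x)=(\|x\|^2+\Theta_t^2)^{1/2}$. For $t\ge1$, the gradient $x/\nu_t(x)$ has norm at most one and is $1/\Theta_t$-Lipschitz. Put $u_t=U_t/\nu_t(U_t)$.

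Since $\|\hat g_t\|\le2B_t$ and $\|\widehat S_{t-1}-U_t\|\le2(m_t-1)B_t$,
$$\nu_t(\widehat S_t)\le\nu_{t-1}(\widehat S_{t-1})+\Theta_t-\Theta_{t-1}+\langle u_t,\hat g_t\rangle+\frac{4m_tB_t^2}{\Theta_t}.$$
Summing over $t$ and using (A.3) gives
$$\|\widehat S_T\|\le9B_Tm_T\sqrt T+\sum_{t\le T}\langle u_t,\hat g_t-g_t\rangle.$$
The first term on the right is at most $2\mathcal E_T(\delta)$.

**Step 3: two audits.** The vector $u_t$ depends only on $X_1^t$, which (2.2) leaves unchanged. The last sum is therefore the audit error of the scalar statistics $\langle u_t,f_t\rangle$. Apply Lemma 3 to these statistics and to $f_t$ itself. With probability at least $1-2\delta$,
$$\Big\|\sum_{t\le T}g_t\Big\|\le\|\widehat S_T\|+\mathcal E_T(\delta)\le4\mathcal E_T(\delta)\quad\text{for all }T.\tag{A.4}$$
Reading off the coordinates, rescaling $\delta$ and using the bounds on $\mathcal E_T(\delta)$ completes the proof. ∎

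### A.3. Proof of Theorem 1

From now on, $\varphi_t$ stands for $\varphi_t(p_t)$. The budget is never negative. Indeed, if $W_t\ge0$ and $\varphi_t>0$, then $p_t-\alpha<W_t/\sqrt t\le W_t$, so that $W_{t+1}\ge0$.

Since $W_{T+1}=\sum_{t\le T}\varphi_t(\alpha-p_t)$,
$$V_T-\alpha R_T=\sum_{t\le T}(d_t-\varphi_t)(N_t-\alpha)+\sum_{t\le T}\varphi_t\,(N_t-p_t)-W_{T+1}.$$
Apply Hoeffding's inequality given the stream, and a union bound over $T$. With probability at least $1-\delta$, the first sum is at most $\mathcal E_T(\delta)$ for all $T$. The second sum is at most $8\mathcal E_T(\delta)$, by the first coordinate of (A.4).

Thus $V_T-\alpha R_T\le9\mathcal E_T(\delta)$ for all $T$, with probability at least $1-3\delta$. Lemma 3 gives both statements. The claim on the FDP follows on dividing by $R_T$. ∎

### A.4. Proof of Theorem 2

The process $(Z_t,X_t,A_t)$ is stationary and ergodic, because it is a function of the chain and of an independent iid sequence.

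**Step 1: the scores converge.** Let $\psi_t$ be a fixed finite linear combination of the indicator tests. By Theorem 3,
$$\frac1T\sum_{t\le T}(p_t-\psi_t)(N_t-p_t)\to0$$
almost surely, and hence in mean. Inside the expectation, $N_t$ can be replaced by $L_t$. Moreover,
$$(p_t-\psi_t)(L_t-p_t)=-(p_t-L_t)^2+(L_t-\psi_t)(L_t-p_t).$$
It follows that $\limsup_TT^{-1}\sum_{t\le T}\mathbb E(p_t-L_t)^2\le\mathbb E|L_0-\psi_0|$, where $\psi_0$ is evaluated on the two-sided stream. Such functions $\psi_0$ are dense among the integrable functions of $(X_s)_{s\le h}$. This proves (3.2).

**Step 2: no detector exceeds $D^*$.** Consider a detector of delay $h$ with $\mathbb E[V_T]\le\alpha\mathbb E[R_T]+o(T)$. Shift each $\mathbb E[d_t\mid X_1^{t+h}]$ back to time $0$, and average over $t\le T$. The result is a $[0,1]$-valued function $\phi_T$ of $(X_s)_{s\le h}$ such that
$$\mathbb E[\phi_T(L_0-\alpha)]\le o(1),\qquad\mathbb E[\phi_T(1-L_0)]=\mathbb E[R_T-V_T]/T.$$
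These functions lie in a weakly compact subset of $L^2$, and every weak limit is feasible in (3.1). Hence
$$\limsup_T\mathbb E[R_T-V_T]/T\le D^*.\tag{A.5}$$

**Step 3: Algorithm 1 raises enough alarms.** Fix $\eta>0$ and a $[0,1]$-valued function $\phi$ of $(X_s)_{s\le h}$ with $\mathbb E[\phi(L_0-\alpha+\eta)]\le0$. Let $\phi_t$ be its shift to time $t$. Put
$$c_t=W_t/\sqrt t,\qquad v_t=1/(c_t+\eta),\qquad\zeta_t=\phi_t\,(L_t-\alpha+\eta).$$
By the definition of $\varphi_t$,
$$\varphi_t\,(c_t+\alpha-p_t)\ge\phi_t\,(c_t+\alpha-p_t)-t^{-1/2}.$$
Multiplying by $v_t\in(0,1/\eta]$ gives
$$\varphi_t\ge\phi_t-v_t(W_{t+1}-W_t)-v_t\zeta_t-\frac{|p_t-L_t|+t^{-1/2}}\eta.\tag{A.6}$$
The last three terms are now shown to be negligible on average.

For the first, write $v_t(W_{t+1}-W_t)=\sqrt t\,x_t$, with $x_t=(W_{t+1}-W_t)/(W_t+\eta\sqrt t)$. Then $|x_t|\le1/(\eta\sqrt t)$. Let $y_t=\log(W_t+\eta\sqrt t)$, which is $O(\log t)$ because $0\le W_t\le t$. For large $t$,
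$$x_t\le\log(1+x_t)+x_t^2\le y_{t+1}-y_t+x_t^2.$$
Summation by parts gives $\sum_{t\le T}\sqrt t\,x_t\le O(\sqrt T\log T)$.

For the second, note that $|c_{t+1}-c_t|\le2/\sqrt t$, so that $v_{t+1}-v_t\to0$. For fixed $i$, replacing $\zeta_t$ by $\bar\zeta_t=(\zeta_t+\dots+\zeta_{t+i-1})/i$ therefore changes $T^{-1}\sum_{t\le T}v_t\zeta_t$ by $o(1)$. By Birkhoff's theorem, the upper limit of this average is at most $\mathbb E[(\bar\zeta_0)_+]/\eta$. This bound tends to zero as $i\to\infty$, because $(\zeta_t)$ is ergodic with nonpositive mean.

The third term is handled by (3.2). Since $R_T=\sum_{t\le T}\varphi_t+o(T)$ almost surely, (A.6) yields
$$R_T/T\ge\mathbb E[\phi]-o_{\mathbb P}(1).$$

**Step 4: conclusion.** Let $\phi'$ be feasible in (3.1). The constant $1$ is infeasible, so $\phi'$ can be increased until the constraint is tight. This does not decrease the objective, which then equals $(1-\alpha)\mathbb E[\phi']$.

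For any $s\in(0,1)$, the function $\phi=(1-s)\phi'+s\mathbb 1\{L_0<\alpha\}$ satisfies the condition of Step 3 with $\eta=s\,\mathbb E(\alpha-L_0)_+>0$. Letting $s\to0$, optimizing over $\phi'$ and using Theorem 1 gives
$$(R_T-V_T)/T\ge(1-\alpha)R_T/T-o(1)\ge D^*-o_{\mathbb P}(1).$$

The function $\mathbb 1\{L_0<\alpha\}$ is feasible, so $D^*>0$. Thus $R_T\ge TD^*/2$ with probability tending to one, and Theorem 1 gives $\limsup_TFDR_T\le\alpha$.

By Theorem 1 and bounded convergence, (A.5) applies to Algorithm 1. Hence $\mathbb E[R_T-V_T]/T\to D^*$. Finally, $T^{-1}\sum_{t\le T}A_t\to\mathbb P(A_0=1)>0$ in mean, so every detector satisfies
$$FNR_T=1-\frac{\mathbb E[R_T-V_T]}{T\,\mathbb P(A_0=1)}+o(1).$$
Both claims on the FNR follow. ∎

### A.5. Proof of Corollary 1

An iid stream is sticky with a single state, so the second statement implies the first.

Conversely, take scores as in the first statement. For $n>h$, define
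$$H_n(x;y)=\frac1{n-h}\sum_{t=1}^{n-h}p_t(y_1,\dots,y_{t-1},x,y_t,\dots,y_{t+h-1}),$$
and let $H_n=1$ for $n\le h$. On the iid stream generated by a state $z$, the Bayes score is $L_t=\ell(z,X_t)$. Jensen's inequality and (3.2) then give $b_n(z)\to0$. The setting (Consistent) holds on every stream in the second statement, and Theorem 2 applies. ∎

### A.6. Proof of Theorem 4

The two streams differ in the variability of the regime means. This difference is hidden by adding correlations between the means of distinct regimes. Put
$$\lambda=\Big\lceil\frac{\log T}{1-\rho}\Big\rceil,\qquad J=\lambda^3,\qquad M=\lceil2J/\rho\rceil.$$

**Step 1: a sequence that is almost invisible at positive lags.** This step constructs real numbers $c_0,\dots,c_J$. With $a_k=\sum_{j\le J}c_j\binom kj\rho^j(1-\rho)^{k-j}$, they satisfy, for large $T$,
$$c_0\ge\frac12,\qquad\sum_{j\le J}|c_j|\le C_\rho\lambda e^{\lambda(1-2\rho)/2},\qquad\sup_{k\ge1}|a_k|\le C_\rho e^{-\lambda\rho/2}.\tag{A.7}$$

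Let $r=\lambda/(\lambda+1)$ and $v_0=-\rho/(1-\rho)\in(-1,0)$. Define
$$E(v)=\exp\Big(\frac\lambda{1-rv_0}-\frac\lambda{1-rv}\Big),\qquad\frac{1-E(v)}{1-v/v_0}=\sum_{j\ge0}c_jv^j.$$
The quotient is analytic for $|v|<1/r$, because $E(v_0)=1$.

Since $1/(1-rv_0)\le1-\rho+1/\lambda$, (A.1) gives $|E(v)|\le e^{1+\lambda(1-2\rho)/2}$ on this disc. Also, $|1-v/v_0|\ge\kappa$ for $|v|\ge1$. Cauchy's estimate yields
$$|c_j|\le C_\rho e^{\lambda(1-2\rho)/2}\,r^j.\tag{A.8}$$
This proves the second bound in (A.7).

Let $a_k'$ be defined as $a_k$, but without truncation at $J$. For $|y|<1$, put $v=\rho y/(1-(1-\rho)y)$. Then $|v|<1$ and $1-v/v_0=1/(1-(1-\rho)y)$. Therefore
$$\sum_{k\ge0}a_k'y^k=\sum_{j\ge0}\frac{c_j(\rho y)^j}{(1-(1-\rho)y)^{j+1}}=1-E(v).$$
Moreover, $1/(1-v)=1-\rho+\rho/(1-y)$ has real part larger than $1-\rho/2$. By (A.1), the points $v$ with this property form a disc that contains $0$. The point $rv$ lies in the same disc, so $|E(v)|\le e^{1-\lambda\rho/2}$.

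Cauchy's estimate now bounds $|c_0-1|$ and every $|a_k'|$, $k\ge1$, by $e^{1-\lambda\rho/2}$. Truncation changes $a'_k$ by at most $\sup_{j>J}|c_j|$, which is at most $C_\rho e^{(\lambda-\lambda^2)/2}$ by (A.8). This proves (A.7).

**Step 2: the two streams.** A *pattern* is a vector $(\mu_0,\dots,\mu_j)\in[-1,1]^{j+1}$, with $j\ge0$. It generates a *block* of $j+2$ regimes, whose lengths are independent and geometric on $\{1,2,\dots\}$ with mean $1/\rho$. The first regime emits $\star$. The others emit signs with means $\mu_0,\dots,\mu_j$.

A finitely supported law $\Pi$ on patterns defines a stream, obtained by concatenating independent blocks. Its state is the current pattern together with the index of the current regime. This chain is finite, irreducible and $\rho$-sticky. The labels are drawn with $\ell=\bar H_1$, so that $b_1\equiv0$. A point $\star$ is never anomalous. A point of a regime with mean $\mu$ is anomalous with probability $\pi(1-\mu^2)/2$.

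Markov's inequality states that $\|f'\|_\infty\le M^2\|f\|_\infty$ on $[-1,1]$ for polynomials of degree at most $M$. The functional $f\mapsto f^{(i)}(0)/i!$ therefore has norm at most $M^{2i}$ on this space. The unit ball of the dual space is the convex hull of the signed point evaluations. For $i=1,2$, there is thus a finitely supported signed measure $\sigma_i$ on $[-1,1]$ with
$$\|\sigma_i\|\le M^{2i},\qquad\int\mu^k\,\sigma_i(d\mu)=\mathbb 1\{k=i\}\quad\text{for }0\le k\le M.$$

Define a signed measure on patterns by
$$\sigma=c_0\,\sigma_2+\sum_{j=1}^Jc_j\ \sigma_1\otimes\delta_0^{\otimes(j-1)}\otimes\sigma_1.$$
It gives total mass zero to the patterns of each size. By (A.7), $\|\sigma\|\le C_\rho\lambda^{13}e^{\lambda(1-2\rho)/2}$.

Let $\Pi^\circ$ be the law of the zero pattern with $j$ uniform on $\{0,\dots,M-1\}$. Put
$$\epsilon=\lambda^{-14}e^{-\lambda(1-2\rho)/2},\qquad\Pi_0=\frac12\Pi^\circ+\frac{|\sigma|}{2\|\sigma\|},\qquad\Pi_1=\Pi_0+\epsilon\sigma.$$
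For large $T$, $\epsilon\|\sigma\|\le1/2$, so $\Pi_1$ is a probability. The two streams are those defined by $\Pi_0$ and $\Pi_1$.

**Step 3: the streams are indistinguishable.** In a block, the run of stars is independent of the signs and has the same law in both streams. Let $\mathsf P_0$ and $\mathsf P_1$ be the two laws of the word of signs.

For a pattern of size $j+1$, each way of cutting a word of length $\nu$ into $j+1$ regimes has probability $\rho^{j+1}(1-\rho)^{\nu-1-j}$. Sum this over the cuts and over $j$ under $\Pi^\circ$. For a word $x$ of length $\nu\le M$, the binomial theorem gives
$$\mathsf P_0(x)\ge\frac{\rho\,2^{-\nu}}{2M}.$$

Given the cuts, the probability of $x$ is $2^{-\nu}\prod_s(1+\mu_{i(s)}x_s)$, where $i(s)$ is the regime of position $s$. This polynomial has degree at most $M$. Integration against $\sigma$ keeps only the terms $x_sx_u$ with $s<u$, $s$ in the first sign regime and $u$ in the last. This is also true for $j=0$.

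The condition means that all $j$ cuts fall between $s$ and $u$, which can happen in $\binom{u-s}j$ ways. Consequently,
$$\mathsf P_1(x)-\mathsf P_0(x)=\epsilon\rho\,2^{-\nu}\sum_{s<u}(1-\rho)^{\nu-1-(u-s)}\,a_{u-s}\,x_sx_u.$$
By (A.7), for every word of length at most $M$,
$$\Big|\frac{\mathsf P_1(x)}{\mathsf P_0(x)}-1\Big|\le\epsilon M^3\sup_{k\ge1}|a_k|\le C_\rho\lambda^{-5}e^{-\lambda(1-\rho)/2}\le C_\rho\lambda^{-5}T^{-1/2}.$$
On longer words, the total mass of $|\mathsf P_1-\mathsf P_0|$ is at most $\mathbb P(\mathrm{Bin}(M,\rho)\le J)$. By Hoeffding's inequality, this is at most $e^{-\rho J}$. Hence
$$\sum_x\Big(\sqrt{\mathsf P_1(x)}-\sqrt{\mathsf P_0(x)}\Big)^2\le C_\rho\lambda^{-10}T^{-1}+e^{-\rho\lambda^3}=o(1/T).$$
The squared Hellinger distance is subadditive over independent blocks, and $X_1^{2T}$ is a function of the first $2T$ blocks. The total variation distance between the two laws of $X_1^{2T}$ therefore tends to zero.

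**Step 4: the numbers of anomalies differ.** The size of the pattern has the same law in both streams, and so does the length of a block. This length has mean $\tau=O(\lambda^3)$ and second moment $O(\lambda^6)$.

A pattern produces on average $\frac\pi{2\rho}\sum_i(1-\mu_i^2)$ anomalies, and $\int\sum_i(1-\mu_i^2)\,d\sigma=-c_0$. Let $\theta_0$ and $\theta_1$ be the mean numbers of anomalies per block in the two streams, divided by $\tau$. For some $c>0$ depending only on $\rho$ and $\pi$,
$$T(\theta_0-\theta_1)=\frac{T\pi\epsilon c_0}{2\rho\tau}\ge\frac{c\,T^\gamma}{(\log T)^{17}}.$$

In stream $i$, the sums of $A_t-\theta_i$ over the blocks are iid and centered, with variance $O(\lambda^6)$. At most $T$ blocks meet $\{1,\dots,T\}$. Apply Kolmogorov's inequality to the complete blocks, and bound the last block by the longest of the first $T$. This gives
$$\sum_{t\le T}N_t=T(1-\theta_i)+O_{\mathbb P}(\lambda^3\sqrt T).$$
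Since $\gamma>1/2$, this fluctuation is negligible compared with $T(\theta_0-\theta_1)$.

Suppose that an estimator violates the theorem on both streams. Comparing it with the midpoint of $T(1-\theta_0)$ and $T(1-\theta_1)$ gives a test whose two error probabilities sum to at most $2/3+o(1)$. For large $T$, this contradicts Step 3. ∎

### A.7. Proof of Proposition 1

The first stream has a single state, with the uniform law on $[0,1]$. In the second, the $Z_t$ are iid and uniform on two states, whose laws are uniform on $[0,1/2]$ and on $(1/2,1]$. Both streams are $\frac12$-sticky, and in both the $X_t$ are iid uniform on $[0,1]$.

Consider the disjoint intervals
$$I_0=\Big(1-\frac\pi2,\,1\Big],\qquad I_1=\Big(1-\pi,\,1-\frac\pi2\Big],\qquad I_2=\Big(\frac{1-\pi}2,\,\frac12\Big].$$
In stream $i\in\{1,2\}$, the anomalies are the points of $I_0\cup I_i$. This proves the first property.

Let $x_j$ be the expected number of alarms up to time $T$ raised on points of $I_j$, and let $\bar R=\mathbb E[R_T]$. These numbers are the same in both streams, and $x_0\le\pi T/2$.

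An alarm outside $I_0$ is false in at least one stream. Thus $\bar R-x_0\le2\alpha\bar R+o(T)$, which gives $\bar R\le\pi T/(2-4\alpha)+o(T)$. An alarm in $I_i$ is false in the other stream, so $x_i\le\alpha\bar R+o(T)$. The expected number of true discoveries in stream $i$ is therefore
$$x_0+x_i\le\frac{1-\alpha}{2-4\alpha}\,\pi T+o(T).$$
The number of anomalies is $\pi T+o(T)$ in mean, and the bound on the FNR follows. ∎
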